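# Sharp Detection Limits for Incrementality Certification under Monotone Signal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving advertising reports retain an unknown share of conversions, and that share varies across customer segments. Shekhar and Howard certify a lift only if it survives every retention mechanism in an ambiguity set. They allow symmetry and monotonicity restrictions on this set but do not quantify their value. This paper determines, up to constants, the smallest campaign lift that a valid rule can certify under those restrictions.

Segments are defined by $d$ ordered features with $k$ levels each, crossed with $M$ unordered strata. In units of the usual standard error, the minimum detectable effect is $M^{1/4}$ for one ordered feature and $(Mk^{d-2})^{1/4}$ for three or more. For two ordered features it is
$$\min\{(M\log k)^{1/2},\ M^{1/4}(\log k)^{3/4}\},$$
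with a phase transition at $M\asymp\log k$. The lower bounds hold for a campaign with constant lift and constant retention, even given noiseless row-level reports. The upper bounds use only noisy cell totals. With one stratum, the factor $\sqrt{\log k}$ improves on the Leighton–Shor exponent $3/4$ that governs simultaneous control of all monotone regions.

## 1 Introduction

A randomized lift test shows whether a campaign caused conversions, provided that the conversions can be counted. Shekhar and Howard [1] study what remains of this guarantee when the reporting system multiplies each conversion rate by an unknown retention in $[\underline q,\overline q]$. They derive a sharp population frontier, a finite-sample certification rule, and a minimax lower bound.

Their framework also permits symmetry and monotonicity restrictions on retention. Both are natural. Signal loss may ignore treatment assignment, and customers with older or smaller purchases may be harder to match. The email experiment in [1] is segmented by two ordered features, history and recency, and two unordered ones, channel and zip.

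Under symmetric retention, a campaign that helps every segment is certifiable at the population level, however small its lift. The remaining question is how much data certification requires. Let $K$ be the number of segments, and let $\mathrm{SE}$ be the order of the standard error of campaign lift when retention is known. The results of [1] leave a wide gap:

- Their band for the pooled report certifies only when the ratio of reported rates exceeds $\overline q/\underline q$, at any sample size.
- Averaging their segment bounds costs a radius of order $\mathrm{SE}\sqrt{K\log K/\overline q}$.
- Their sampling lower bound is of order $\mathrm{SE}$.

We show that the answer is $\mathrm{SE}\cdot\Psi$, with $\Psi$ given in Table 1.

**Table 1.** The certification penalty for $K=Mk^d$ segments, where $L=\log_2k$.

| Ordered features | Unordered strata | Penalty $\Psi$ |
|---|---|---|
| $d=1$ | any $M$ | $M^{1/4}$ |
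| $d=2$ | $M\le L$ | $M^{1/2}L^{1/2}$ |
| $d=2$ | $M\ge L$ | $M^{1/4}L^{3/4}$ |
| $d\ge3$ | any $M$ | $M^{1/4}k^{(d-2)/4}$ |

There are three contributions. **First**, we prove a lower bound for every row of the table. For two features, it hides harm along a random curve that rarely meets an independent copy of itself. **Second**, we construct a matching lower confidence bound that is valid in every admissible world. For two features and few strata, it repeatedly squares local statistics. **Third**, we identify the transition at $M\asymp\log k$, below which the required sample size is linear in the number of strata and above which it grows as their square root.

## 2 Related Work

**Partial identification under signal loss**: The retention model and the decision problem come from [1]. Monotonicity restrictions are a standard way to tighten partial-identification bounds [2]. Ji, Lei and Spector [3] give covariate-assisted bounds that remain valid when the covariate model is wrong. We ask for the least slack that any valid bound must have.

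**Discrepancy over monotone regions**: For $N$ uniform points in a square, the largest discrepancy over upper sets has order $\sqrt N\log^{3/4}N$ [4, 5, 6]. Otto, Palmieri and Wagner [7] prove the existence of a limiting constant in a related Gaussian model. These results measure the noise over all regions at once. We use them only as a benchmark, since a certification rule need not control that noise.

**Detection of hidden paths**: This is the closest technical work. Arias-Castro, Candès, Helgason and Zeitouni [8] use unpredictable paths, introduced in [9], to show that a planar trail of amplitude $o(1/(\log k\sqrt{\log\log k}))$ is undetectable. Chatterjee and Zeitouni [10] detect amplitude $C/\sqrt{\log k}$ from an unknown starting point by iterating quadratic forms across scales.

We take the idea of iterated quadratic forms from [10]. Their signal is a positive constant along a path, whereas certification must handle arbitrary signed tables with unknown variances. In our lower bound, an undetectable amplitude $\lambda$ yields a penalty of order $\lambda\log k$, so the amplitude in [8] would yield nothing. We construct curves that hide amplitude $c/\sqrt{\log k}$. They do not have bounded steps, and we make no claim about the trail problem itself.

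**Minimax testing**: Quadratic tests, second-moment lower bounds, and the resulting fourth-root dependence on dimension are classical [11]. Perturbing an antichain is a standard device in isotonic regression [12]. Our intersection estimates use the idea of local nondeterminism [13]. To our knowledge, the rates in Table 1 for $d\ge2$ have not appeared in this literature.

## 3 Problem Setup

The segment collection is $\mathcal C=[M]\times[k]^d$, where $k=2^L$ and $K=|\mathcal C|$. The first coordinate is the stratum. Each segment has $n$ independent units per arm, with binary outcomes and clean conversion rates $\mu_{a,s}\in[0,1]$. The segment and campaign lifts are
$$\Delta_s=\mu_{1,s}-\mu_{0,s},\qquad \Delta=K^{-1}\sum_s\Delta_s .$$

Each conversion in segment $s$ is independently retained with probability $q_s$. The degraded rates are $\widetilde\mu_{a,s}=q_s\mu_{a,s}$, and the degraded lift is $D_s=q_s\Delta_s$. The report contains the independent totals
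$$\widetilde S_{a,s}=\mathrm{Binomial}(n,\widetilde\mu_{a,s})+\xi_{a,s},\qquad \xi_{a,s}\sim N(0,\sigma_\xi^2).$$
We set $\mathrm{SE}=(\overline q\,nK)^{-1/2}$.

Write $\mathrm{rms}$ for the root mean square over segments. Let $\bar D_s$ be the average of $D$ over the $M$ segments that share the ordered features of $s$, and put
$$\mathrm{het}=\mathrm{rms}(D_s-\bar D_s)/\overline q .$$
This measures variation between strata. It vanishes when $M=1$.

## 4 Signal-Loss Ambiguity Sets

**Assumption 1 (Symmetric monotone retention).** Retention is common to the two arms and lies in a known interval $[\underline q,\overline q]\subset(0,1]$ with $\Gamma=\overline q/\underline q>1$. Within each stratum it is nonincreasing in each ordered feature.

**Assumption 2 (Reporting).** No cell is suppressed, $\sigma_\xi\ge0$ is known, and $n\overline q\ge\max\{2,\sigma_\xi^2\}$.

A *world* consists of arbitrary clean rates and a retention function satisfying Assumption 1. A rule is *valid* at level $\alpha\in(0,1/2)$ if it certifies with probability at most $\alpha$ in every world with $\Delta\le0$.

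Both assumptions hold throughout. Unless stated otherwise, constants and the meaning of "large $k$" depend only on $d$, $\Gamma$ and $\alpha$. In particular, the results are uniform in $M$, $n$, $\overline q$ and $\sigma_\xi$.

## 5 Certified Incrementality Bounds

### 5.1 From compatibility fibers to upper sets

Normalize the report by
$$X_s=\mathrm{SE}\,(\widetilde S_{1,s}-\widetilde S_{0,s}),\qquad \theta_s=\mathbb EX_s .$$
For a table $y$, write $y(A)=\sum_{s\in A}y_s$ and $\|y\|^2=K\sum_sy_s^2$. Then
$$\Delta=\mathrm{SE}\sum_s\frac{\overline q}{q_s}\,\theta_s,\qquad \mathrm{SE}\,\|\theta\|=\frac{\mathrm{rms}(D_s)}{\overline q}\le\mathrm{rms}(\Delta_s).\tag{1}$$

An *upper set* is a subset of $\mathcal C$ that is closed under increasing the ordered features. The weights $\overline q/q_s$ lie in $[1,\Gamma]$, and their superlevel sets are upper sets. Integrating over levels gives
$$\Delta\ \ge\ \ell:=\mathrm{SE}\Big\{\theta(\mathcal C)+(\Gamma-1)\min_{U\text{ upper}}\theta(U)\Big\}.$$
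When all degraded rates are at most $\underline q$, this is the sharp population frontier. It is attained by taking retention $\underline q$ on a minimizing set and $\overline q$ elsewhere.

For $0\le j\le L$, let $\mathcal Q_j$ be the partition of each stratum into $2^{jd}$ dyadic cubes. Let $\Pi_j$ average a table over these cubes, and let $U_j$ be the union of the cubes of $\mathcal Q_j$ contained in $U$. If $U$ is an upper set, so is $U_j$.

### 5.2 Finite-sample certification

**Theorem 5.1 (Certification bound).** For large $k$, the output $\mathrm{LB}$ of Algorithm 1 satisfies, in every world and with probability at least $1-\alpha$,
$$0\ \le\ \ell-\mathrm{LB}\ \le\ C\,\mathrm{SE}\,\Psi+\frac{\mathrm{rms}(\Delta_s)}{L}+C\,\mathrm{het}.$$

The rule that certifies when $\mathrm{LB}>0$ is therefore valid, with no assumption on the clean rates. Quadratic statistics suffice for every row of Table 1 except $d=2$ with $M<L$. That row uses the following test.

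**Proposition 5.2 (Iterated squaring).** Let $d=2$ and $M=1$. Let $J<L$ be a sufficiently large power of two, and put $J^+=\min\{2J,L\}$. There are an absolute constant $C$ and a test based on the report such that:

1. if $\max_U|\theta(U_{J^+}\setminus U_J)|>C\sqrt J$, the test passes with probability at most $CJ^{-1/2}$;
2. if $\|\theta\|^2\le2^{J/2}$, the test fails with probability at most $CJ^{-4}$.

A pass shows that a band of up to $J$ scales contributes only $O(\sqrt J)$ to any upper set. The test does not need to locate the boundary of that set.

### 5.3 Minimax lower bound

**Theorem 5.3 (Lower bound).** For every $\varepsilon>0$ there are $c>0$ and $k_0$, depending only on $d,\Gamma,\varepsilon$, such that the following holds for $k\ge k_0$. Consider the world
$$q_s\equiv\underline q,\qquad \mu_{1,s}\equiv\tfrac12,\qquad \mu_{0,s}\equiv\tfrac12-\delta,\qquad 0<\delta\le c\,\mathrm{SE}\,\Psi .$$
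Every valid rule certifies in this world with probability at most $\alpha+\varepsilon$. This remains true if the rule observes every unit's degraded outcome without reporting noise.

Neither lift nor retention varies in this world. The entire penalty comes from having to exclude other worlds. For two features, those worlds are built from the following curves.

**Proposition 5.4 (Curves with many records and few intersections).** For $k=2^L\ge16$, there is a random function $f:\{0,\dots,k\}\to[k/8,7k/8]$ with two properties.

1. At least $k/9$ points $x\in[k]$ are *records*, meaning that $f(x)=\max_{x'\le x}f(x')$.
2. For an independent copy $f'$, the count $\mathcal I=\#\{x\in[k]:\lfloor f(x)\rfloor=\lfloor f'(x)\rfloor\}$ satisfies
$$\mathbb E\binom{\mathcal I}{p}\le16\,(CL)^{p-1}\qquad\text{for all }p\ge1,$$
where $C$ is absolute.

The first property lets a monotone boundary follow a constant fraction of the curve. The second makes a signal placed around the curve hard to detect.

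### 5.4 The minimum detectable effect

Let $C$ be the constant in Theorem 5.1. Call a world *regular* if
$$\Delta_s\ge0\ \text{ for all }s,\qquad \mathrm{rms}(\Delta_s)\le\sqrt L\,\Delta,\qquad \mathrm{het}\le\frac{\Delta}{4C\Gamma}.$$
Define $\mathrm{MDE}$ as the infimum of those $\delta$ for which some valid rule certifies with probability at least $1-\alpha$ in every regular world with $\Delta\ge\delta$. Regularity restricts only where power is required. Validity is required in all worlds.

**Corollary 5.5.** For large $k$, $\ \mathrm{MDE}\asymp\mathrm{SE}\cdot\Psi$.

Indeed, a regular world has $\ell\ge\Delta/\Gamma$, so Theorem 5.1 gives $\mathrm{LB}\ge\Delta/(2\Gamma)-C\,\mathrm{SE}\,\Psi$ for large $k$. Conversely, the world in Theorem 5.3 is regular, and we may take $\varepsilon<1-2\alpha$.

## 6 Robust Incrementality Certification Algorithm

The algorithm treats coarse and fine scales separately. For $d\ne2$, let $j_0=\lfloor L/2\rfloor$. For $d=2$, let $j_0$ be the power of two in $[\sqrt L,2\sqrt L)$. Let $\theta^\circ$ be $\theta$ minus its average over strata. Define
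$$F(y)=\min_{V\subset[k]^d\text{ upper}}y([M]\times V_{j_0}),\qquad r^\circ=\sqrt{2d}\sum_{j\le j_0}2^{-j/2}\|\Pi_j\theta^\circ\|,$$
$$r=\begin{cases}\sqrt{2d}\,\sum_{j>j_0}2^{-j/2}\|\Pi_j\theta\|,&d\ne2,\\[3pt] 2\sqrt L\,\big(\sum_{j>j_0}2^{-j}\|\Pi_j\theta\|^2\big)^{1/2},&d=2.\end{cases}$$
Both $r^\circ$ and $r$ are sums of square roots of quadratic forms in $\theta$. Put $\Psi'=\Psi$ for $d\ne2$ and $\Psi'=M^{1/4}L^{3/4}$ for $d=2$. Let $C_*$ be a sufficiently large constant.

**Algorithm 1 (Certification under monotone signal loss).**

1. Estimate each square root by Lemma A.1, obtaining $\widehat r^{\,\circ}$ and $\widehat r$.
2. Set $\overline\varrho=\widehat r+C_*\Psi'$.
3. If $d=2$ and $M<L$, run the test of Proposition 5.2 in every stratum, for every power of two $J\in[j_0,L)$. If all tests pass, replace $\overline\varrho$ by $C_*\sqrt{ML}$.
4. Return
$$\mathrm{LB}=\mathrm{SE}\big\{X(\mathcal C)+(\Gamma-1)\big(F(X)-\widehat r^{\,\circ}-\overline\varrho\big)-C_*\Psi\big\}.$$

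Computing $F(X)$ is a minimum-weight closure problem, which can be solved by a minimum cut. Exchanging the arms gives an upper confidence bound, and hence a three-state rule of the kind used in [1].

## 7 Discussion

Without monotonicity, independent signs on all segments in Lemma A.4 give the classical lower bound $K^{1/4}$ on the penalty. For $d\ge2$, Table 1 replaces $K$ by $K/k^2$, up to logarithms when $d=2$. Monotonicity thus removes the polynomial cost of two features, and every further ordered feature is paid for in full.

The transition in $M$ arises because detection in a single planar stratum is abrupt. The proof of Theorem 5.3 hides harm of $c\sqrt L$ standard errors at chi-square divergence $O(1/L)$. Theorem 5.1 excludes harm that is larger by a constant factor. About $L$ strata can therefore be perturbed at nearly full strength before their combined evidence becomes visible.

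## 8 Limitations and Future Work

The results determine rates. We have not optimized the constants or run experiments, and the iterated test needs very large grids, so we do not claim a gain on the datasets of [1]. Assumption 2 excludes suppressed cells, undisclosed noise scales, and reporting noise that dominates sampling noise. The power guarantee also requires limited variation between strata. We leave open the optimal dependence on that variation and the exact planar constant.

## 9 Conclusion

Symmetric monotone retention allows campaign lift to be certified far below the radius given by segmentwise confidence bounds. The best possible penalty is the one in Table 1. Noisy cell totals attain it, and noiseless row-level reports cannot improve its order.

## Appendix A. Supporting Results and Proofs

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $|\cdot|_2$ for the Euclidean norm.

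### A.1 Moment bounds and dyadic geometry

For $|t|\le1$, the centered log moment generating function of $\widetilde S_{a,s}$ is at most $n\overline q(e^t-1-t)+\sigma_\xi^2t^2/2\le\frac32n\overline q\,t^2$. Hence
$$\mathbb Ee^{u(X_s-\theta_s)}\le e^{3u^2/K}\quad\text{for }|u|\le\sqrt K,\qquad \|X_s-\theta_s\|_8\le CK^{-1/2}.\tag{2}$$

Burkholder's inequality [14] and Minkowski's inequality give $\|\sum_id_i\|_4^2\le C\sum_i\|d_i\|_4^2$ for martingale differences $d_i$. Let $Y_i$ be independent with means $\nu_i$ and $\|Y_i-\nu_i\|_4\le s_i$, and let $A$ be symmetric with zero diagonal. Applying the inequality once to the linear part and twice to the quadratic part gives
$$\|Y^\top AY-\nu^\top A\nu\|_4^2\le C\sum_is_i^2(A\nu)_i^2+C\sum_{i,i'}A_{ii'}^2s_i^2s_{i'}^2.\tag{3}$$

**Lemma A.1.** Let $B$ be positive semidefinite and $E=K\theta^\top B\theta$. There is an unbiased estimator $\widehat E$, using only segments with $B_{ss}>0$, such that
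$$\|\widehat E-E\|_4^2\le C\big(\|B\|_{\rm op}E+\|B\|_F^2\big),\qquad \mathbb E\big|(\widehat E_+)^{1/2}-E^{1/2}\big|\le C\|B\|_F^{1/2}.$$

*Proof.* A total with degraded rate $\widetilde\mu$ satisfies $\mathbb E[\widetilde S(n-\widetilde S)]=n(n-1)\widetilde\mu(1-\widetilde\mu)-\sigma_\xi^2$. Therefore
$$\widehat v_s=\mathrm{SE}^2\sum_a\frac{\widetilde S_{a,s}(n-\widetilde S_{a,s})+n\sigma_\xi^2}{n-1}$$
is unbiased for $\mathrm{Var}\,X_s$. Since $\|\widetilde S_{a,s}\|_8\le Cn\overline q$, we have $\|\widehat v_s\|_4\le C/K$.

Set $\widehat E=K(X^\top BX-\sum_sB_{ss}\widehat v_s)$. With $Z=X-\theta$,
$$\frac{\widehat E-E}{K}=2\sum_s(B\theta)_sZ_s+\sum_{s\ne s'}B_{ss'}Z_sZ_{s'}+\sum_sB_{ss}(Z_s^2-\widehat v_s).$$
The martingale inequality, (2), and $|B\theta|_2^2\le\|B\|_{\rm op}\theta^\top B\theta$ give the first claim. For the second, bound the error by $|\widehat E-E|^{1/2}$ when $E\le\|B\|_F$, and by $|\widehat E-E|/\sqrt E$ otherwise. ∎

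Let $\partial_jU$ be the set of cubes in $\mathcal Q_j$ that meet both $U$ and its complement. Ancestors of such boundary cubes are boundary cubes. Put $U_{-1}=\emptyset$.

**Lemma A.2.** For an upper set $U$, each stratum contains at most $d2^{j(d-1)}$ cubes of $\partial_jU$. For every table $y$,
$$|U_j\setminus U_{j-1}|\le2d\,2^{-j}K,\qquad |y(U_j\setminus U_{j-1})|\le\sqrt{2d}\,2^{-j/2}\|\Pi_jy\|.\tag{4}$$
Moreover, $\mathbb E|F(X)-F(\theta)|\le C\Psi$.

*Proof.* Suppose the indices of two cubes in a stratum differ by a positive multiple of $(1,\dots,1)$. If the lower cube meets $U$, the higher one lies in $U$. So each of the at most $d2^{j(d-1)}$ diagonals contains at most one boundary cube. For $j\ge1$, every level-$j$ cube in $U_j\setminus U_{j-1}$ has its parent in $\partial_{j-1}U$. This gives the first bound in (4), and Cauchy–Schwarz gives the second.

For an upper set $V\subset[k]^d$, the set $V_j$ determines $V_{j-1}$. Let $N_j$ be the number of possible sets $V_j$. For $d=1$ we have $N_j=2^j+1$. For $d\ge2$, each planar slice is described by a lattice path of $2^{j+1}$ steps, so $N_j\le4^{2^{j(d-1)}}$. Using (2) with $u=2^{jd/2}$,
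$$\mathbb E\max_V\big|(X-\theta)([M]\times(V_j\setminus V_{j-1}))\big|\le\frac{\log(2N_j)}u+6d\,2^{-j}u.$$
The sum over $j\le j_0$ is at most $C$ for $d=1$, at most $C\sqrt L$ for $d=2$, and at most $Ck^{(d-2)/4}$ for $d\ge3$. ∎

### A.2 Proof of Proposition 5.2

Put $T=3+\lceil\log_2\log_2J\rceil$ and $J_t=16^{1-t}J$. For large $J$, the numbers $J_1,\dots,J_T$ are integers and are at least $\sqrt J$. An absolute constant $C_0\ge1$ is chosen below.

**The statistics.** For $P\in\mathcal Q_J$, let
$$E_P=\sum_{j=J+1}^{J^+}2^j\sum_{R\in\mathcal Q_j,\,R\subset P}\theta(R)^2=K\theta^\top B_P\theta .$$
Here $B_P$ is the restriction of $\sum_j2^{-j}\Pi_j$ to $P$. The restricted projections are nested and have ranks $4^{j-J}$, so
$$\|B_P\|_{\rm op}\le2^{-J},\qquad \|B_P\|_F^2=4^{-J}\sum_{j,j'}2^{-|j-j'|}\le3J4^{-J}.\tag{5}$$
Set $Y^1_P=\widehat E_P/(C_0\sqrt J)$, using Lemma A.1.

Suppose $Y^t$ has been defined on $\mathcal Q_{J_t}$, and write $J'=J_{t+1}$. For $P\in\mathcal Q_{J'}$, define a symmetric matrix $\bar A_P$, indexed by the level-$J_t$ squares in $P$, by
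$$y^\top\bar A_Py=\sum_{j=J'+1}^{2J'}2^j\sum_{R\in\mathcal Q_j,\,R\subset P}y(R)^2,\qquad y(R)=\sum_{Q\subset R}y_Q .$$
The matrix $4^{-J_t}\bar A_P$ satisfies (5) with $J'$ in place of $J$. Let $A_P$ be its off-diagonal part, meaning $\bar A_P$ with the diagonal set to zero, and put
$$Y_P^{t+1}=\frac{(Y^t)^\top A_PY^t}{C_0\sqrt{J'}}.$$
At each stage the coordinates use disjoint data and are independent. Their means $\nu^t$ are therefore nonnegative and obey the same recursion.

Consider the deterministic conditions
$$H_t:\ \max_Q\nu_Q^t\le2^{-J_t/4}\quad(t<T),\qquad H_T:\ \sum_Q\nu^T_Q\le J^2.$$
The test passes if all these inequalities hold with $2Y^t$ in place of $\nu^t$.

**The diagonal.** Fix $t<T$ and assume $H_t$. Write $\nu=\nu^t$, $\Phi_P=\nu^\top A_P\nu$ and $\bar\Phi_P=\nu^\top\bar A_P\nu$. With $h=2^{-J_t/4}=2^{-4J'}$,
$$\sum_{Q\subset R}\nu_Q^2\le h\,\nu(R)\le\tfrac12\nu(R)^2+\tfrac12h^2.$$
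Sum with weights $2^j$ and use $\sum_{j\le2J'}2^j4^{j-J'}\le2^{4J'+1}$. This gives $\bar\Phi_P-\Phi_P\le\frac12\bar\Phi_P+2^{-4J'}$, that is,
$$\bar\Phi_P\le2\Phi_P+2^{1-4J'}.\tag{6}$$

**Fluctuations.** We claim that if $H_1,\dots,H_{t-1}$ hold, then
$$\|Y_Q^t-\nu_Q^t\|_4^2\le4^{-J_t}+\eta_t(\nu_Q^t)^2,\qquad \eta_t\le J^{-1/2}.\tag{7}$$
At the first stage, Lemma A.1 and (5) give $\|\widehat E_P-E_P\|_4^2\le C_1(J4^{-J}+E_P^2/J)$.

For the inductive step, insert (7) in (3). Since all entries are nonnegative,
$$\sum_Q\nu_Q^2(A_P\nu)_Q^2\le\Phi_P^2,\qquad \sum_{Q,Q'}(A_P)_{QQ'}^2\nu_Q^2\nu_{Q'}^2\le\Phi_P^2,\qquad \sum_{Q,Q'}(A_P)_{QQ'}^2\nu_{Q'}^2\le|A_P\nu|_2^2.$$
Also $4^{-J_t}|A_P\nu|_2^2\le4^{-J_t}|\bar A_P\nu|_2^2\le2^{-J'}\bar\Phi_P$. Using (5) and then (6),
$$\|(Y^t)^\top A_PY^t-\Phi_P\|_4^2\le C\big(J'4^{-J'}+2^{-J'}\bar\Phi_P+\eta_t\Phi_P^2\big)\le C_1\big(J'4^{-J'}+(\eta_t+1/J')\Phi_P^2\big).$$
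The constant $C_1\ge1$ does not depend on $C_0$. Take $C_0=\sqrt{C_1}$, $\eta_1=C_1/J$ and $\eta_{t+1}=C_1(\eta_t+1/J_{t+1})$. Then $\eta_t\le(32C_1)^t/J$. Since $T=O(\log\log J)$, this is at most $J^{-1/2}$ for large $J$, which proves (7).

**Proof of part 1.** For an upper set $U$, put
$$\beta_t=\sqrt{J_t}\sum_{Q\in\partial_{J_t}U}\nu_Q^t .$$
For $j>J$, the set $U_j\setminus U_{j-1}$ consists of at most $4\cdot2^j$ level-$j$ squares, all inside squares of $\partial_JU$. Cauchy–Schwarz gives
$$|\theta(U_{J^+}\setminus U_J)|^2\le4J\sum_{P\in\partial_JU}E_P=4JC_0\beta_1 .$$
Suppose that $|\theta(U_{J^+}\setminus U_J)|>32C_0\sqrt J$. Then $\beta_1>256C_0$.

We show that some $H_t$ fails. Assume that $H_1,\dots,H_{T-1}$ hold. For each $j\in(J',2J']$, the at most $2^{j+1}$ squares of $\partial_jU$ cover those of $\partial_{J_t}U$. Hence
$$2^j\sum_{R\in\partial_jU}\nu^t(R)^2\ge\frac{\beta_t^2}{2J_t}.$$
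Summing over these $J'=J_t/16$ levels gives $\sum_{P\in\partial_{J'}U}\bar\Phi_P\ge\beta_t^2/32$. By (6),
$$C_0\beta_{t+1}=\sum_{P\in\partial_{J'}U}\Phi_P\ge\frac{\beta_t^2}{64}-1 .$$
Thus $x_t=\beta_t/(128C_0)$ satisfies $x_1\ge2$ and, inductively, $x_{t+1}\ge x_t^2$. It follows that $x_T\ge2^{2^{T-1}}\ge J^4$, so $H_T$ fails.

Take the first $t$ for which $H_t$ fails. The bound (7) holds at that stage. If $t<T$, passing requires $Y_Q^t\le\nu^t_Q/2$ at a fixed square with $\nu^t_Q>2^{-J_t/4}$. By Chebyshev's inequality, this has probability at most $4(2^{-3J_t/2}+\eta_t)$. If $t=T$, the sum $\sum_QY^T_Q$ has variance at most $1+\eta_T(\sum_Q\nu_Q^T)^2$, so passing has probability at most $4(J^{-4}+\eta_T)$. Both bounds are $O(J^{-1/2})$.

**Proof of part 2.** By (5), $\sum_P\nu_P^1\le2^{-J}\|\theta\|^2\le2^{-J/2}$. The entries of $A_P$ are at most $2^{2J'+1}$, so
$$\sum_P\nu_P^{t+1}\le2^{2J'+1}\Big(\sum_Q\nu_Q^t\Big)^2.$$
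By induction, $\sum_Q\nu_Q^t\le2^{-J_t/2}$ for every $t$. Hence all the $H_t$ hold, and (7) gives $\sum_Q\mathbb E(Y_Q^t-\nu_Q^t)^4\le4\cdot4^{-J_t}$.

Failure at a stage $t<T$ requires a deviation of at least $\frac142^{-J_t/4}$ at some square. This has probability at most $2^{10-J_t}$. Failure at stage $T$ has probability $O(J^{-4})$ by Chebyshev's inequality. Since $J_t\ge\sqrt J$, the total is $O(J^{-4})$. ∎

### A.3 Proof of Theorem 5.1

Let $\varrho=\max_U|\theta(U\setminus U_{j_0})|$. Decompose
$$\theta(U)=(\theta-\theta^\circ)(U_{j_0})+\theta^\circ(U_{j_0})+\theta(U\setminus U_{j_0}).$$
The first term is an average of $M$ quantities of the form $\theta([M]\times V_{j_0})$, so it is at least $F(\theta)$. By (4), the second is at least $-r^\circ$. The same bound, with Cauchy–Schwarz when $d=2$, shows that $\varrho\le r$. Thus
$$F(\theta)-r^\circ-\varrho\ \le\ \min_U\theta(U)\ \le\ F(\theta).\tag{8}$$
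From the definitions, for large $k$,
$$r^\circ\le C\|\theta^\circ\|,\qquad r\le C\sqrt L\,2^{-j_0/2}\|\theta\|\le\|\theta\|/L^2 .$$

Averaging over strata commutes with $\Pi_j$. So $\Pi_j\theta$ and $\Pi_j\theta^\circ$ are orthogonal projections of $\theta$ of rank at most $M2^{jd}$. Lemma A.1 estimates their norms with mean absolute error at most $CM^{1/4}2^{jd/4}$. For $d=2$, the calculation in (5) also gives $\|\sum_{j>j_0}2^{-j}\Pi_j\|_F^2\le3ML$. Summing the errors yields
$$\mathbb E|\widehat r^{\,\circ}-r^\circ|\le CM^{1/4}\sum_{j\le j_0}2^{j(d-2)/4}\le C\Psi,\qquad \mathbb E|\widehat r-r|\le C\Psi'.$$
By Lemma A.2, (2) and Markov's inequality, for large $C_*$ the following hold together with probability at least $1-\alpha/2$:
$$|X(\mathcal C)-\theta(\mathcal C)|+(\Gamma-1)\big(|F(X)-F(\theta)|+|\widehat r^{\,\circ}-r^\circ|\big)\le C_*\Psi,\qquad |\widehat r-r|\le C_*\Psi'.\tag{9}$$

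We claim that on this event, apart from a set of probability $o(1)$,
$$\varrho\le\overline\varrho\le C\Psi+2\|\theta\|/L^2.\tag{10}$$
If step 3 is not run, then $\Psi'=\Psi$ and the claim is immediate.

Suppose that $d=2$ and $M<L$. Each stratum is a one-stratum instance with normalized data $\sqrt M X_s$. Its mean table has norm at most $\|\theta\|$ in its own normalization. The bands $(J,J^+]$ partition $(j_0,L]$, and $\sum_J\sqrt J\le C\sqrt L$.

If $\varrho>C_*\sqrt{ML}$ and $C_*$ is large, some fixed stratum and band satisfy the hypothesis of Proposition 5.2(1). That test fails with probability $1-o(1)$, and step 2's value of $\overline\varrho$ is kept. This proves the left side of (10).

If $\|\theta\|^2\le2^{j_0/2}$, all tests pass except with probability $CMj_0^{-4}=O(1/L)$, and then $\overline\varrho=C_*\Psi$. Otherwise $2C_*\Psi'\le2C_*L\le\|\theta\|/L^2$ for large $k$, so either value of $\overline\varrho$ satisfies the right side of (10).

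Combining (8), (9) and (10),
$$0\le\frac{\ell-\mathrm{LB}}{\mathrm{SE}}\le2C_*\Psi+(\Gamma-1)(r^\circ+\overline\varrho)\le C\Psi+C\|\theta^\circ\|+\frac{\|\theta\|}L .$$
The theorem follows from (1) and $\mathrm{SE}\,\|\theta^\circ\|=\mathrm{het}$. ∎

### A.4 Proof of Proposition 5.4

Attach an independent standard Gaussian $Z_I$ to every dyadic interval $I\subset[k]$. Put $G_x=\sum_{I\ni x}Z_I$, which has variance $L+1$. Let $f(0)$ be independent and uniform on $[k/4,k/2]$, and define
$$f(x)=f(0)+\frac x4+\tau\sum_{x'\le x}G_{x'},\qquad \tau^2=\frac1{128(L+1)}.$$
By Markov's inequality, the event $\mathcal G=\{\tau^2\sum_xG_x^2\le k/64\}$ has probability at least $1/2$. The required law is that of $f$ conditioned on $\mathcal G$.

**Records.** On $\mathcal G$, Cauchy–Schwarz gives $|\tau\sum_{x'\le x}G_{x'}|\le k/8$. So $f$ has the stated range and $f(k)-f(0)\ge k/8$. The triangle inequality gives $\sum_x(f(x)-f(x-1))^2\le9k/64$.

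The running maximum increases only at records, and at a record $x$ it increases by at most $|f(x)-f(x-1)|$. If there are $N$ records, then $k/8\le\sqrt{9kN/64}$. Hence $N\ge k/9$.

**Conditional variances.** We now work with the unconditioned law. Fix $x_1<\dots<x_p$, and consider the gaps $A_i=(x_i,x_{i+1}]$ with lengths $t_i$. Rank the gaps by decreasing length, breaking ties by position.

The *neighbors* of a gap are the nearest earlier-ranked gaps on its left and on its right, when these exist. Its *parent* is its latest-ranked neighbor. This is the Cartesian tree of the sequence: a binary tree whose root is the first-ranked gap and whose subtrees are built recursively on each side. Let $T_i$ be the length of the parent, with $T_i=k$ at the root. Every neighbor of $A_i$ has length at least $T_i\ge t_i$.

We claim that
$$\mathrm{Var}\big(G(A_i)\ \big|\ G(A_l)\text{ for all earlier-ranked }l\big)\ge c\,t_i^2\big(1+\log_2(T_i/t_i)\big).\tag{11}$$
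All these variables are linear in $Z$. Suppose a shift $w$ of $Z$ leaves the conditioning variables unchanged and changes $G(A_i)$ by $e$. By orthogonal projection, the conditional variance is then at least $e^2/|w|_2^2$.

Every interval contains a dyadic interval of at least a quarter of its length. Choose such an interval in $A_i$. Set $w=1$ on it and on all its ancestors of length at most $T_i$. The number $u$ of these intervals satisfies $u\ge\max\{1,\log_2(T_i/t_i)\}$, and together they increase $G(A_i)$ by at least $ut_i/4$.

These intervals are too short to extend past a neighbor. So among the earlier-ranked gaps they affect only the neighbors, each by at most $2T_i$. Cancel each such change by a coefficient in $[-8,0]$ on a dyadic interval of length at least $T_i/4$ inside that neighbor. Then $|w|_2^2\le u+128\le129u$, and (11) follows.

**Summing over trees.** Given $Z$, the value $f(x_1)$ has density at most $4/k$. By (11), the joint density of $(f(x_1),\dots,f(x_p))$ is at most
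$$\frac4k\prod_{i=1}^{p-1}\frac{C\sqrt L}{t_i\sqrt{1+\log_2(T_i/t_i)}}.$$
Given $f'$, this also bounds the probability that $\lfloor f\rfloor=\lfloor f'\rfloor$ at all $p$ points. For every $T\le k$, splitting into dyadic ranges gives
$$\sum_{t=1}^T\frac1{t\sqrt{1+\log_2(T/t)}}\le\sum_{i=0}^L\frac2{\sqrt{1+i}}\le4\sqrt{L+1}.$$

There are at most $k$ choices of $x_1$ and at most $4^{p-1}$ binary tree shapes. For a fixed shape, keep only the constraints $t_i\le T_i$, and sum over the lengths from the leaves to the root. Each vertex contributes at most $CL$. Therefore $\mathbb E\binom{\mathcal I}p\le4(CL)^{p-1}$. Conditioning both copies on their good events multiplies this bound by at most $4$. ∎

### A.5 Random antichains

**Lemma A.3.** For $d\ge3$ and large $k$, there is a random antichain $A\subset[k]^d$ of fixed size at least $ck^{d-1}$ such that independent copies satisfy
$$\mathbb E\binom{|A\cap A'|}p\le(Ck^{d-2})^p\qquad\text{for all }p\ge1.$$

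*Proof.* Let $\Lambda(x)=(1-|x|_\infty)_+$ on $\mathbb R^{d-1}$, and let $Z_{w,y}$ be independent and uniform on $[-1,1]$. For $x\in[\lfloor k/(8d)\rfloor]^{d-1}$, define
$$\phi(x)=2^{-d-2}\sum_{w\in\{1,2,4,\dots,k\}}\frac{w^{3/2}}{\sqrt k}\sum_{y\in\mathbb Z^{d-1}}Z_{w,y}\,\Lambda(x/w-y),\qquad h(x)=\lfloor k/2-2|x|_1+\phi(x)\rfloor .$$
At most $2^{d-1}$ tents of each width are nonzero at any point. Hence $|\phi|\le k/5$, and $\phi$ is $1$-Lipschitz for $|\cdot|_\infty$. So $h$ takes values in $[k]$ and is strictly decreasing in every coordinate. Its graph $A$ is an antichain of the required size.

Fix distinct points $x_1,\dots,x_p$ and prescribed values of $h$ at them. For $i\ge2$, let $\rho_i=\min_{l<i}|x_i-x_l|_\infty$, and let $w$ be the largest power of two not exceeding $\max\{1,\rho_i/2\}$. A tent of width $w$ centered nearest to $x_i$ is at least $1/2$ at $x_i$ and vanishes at $x_1,\dots,x_{i-1}$.

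Condition on all coefficients except the coefficient of that tent. The earlier values of $h$ are then fixed, and $h(x_i)$ takes its prescribed value with probability at most $C\sqrt k\,\rho_i^{-3/2}$. For $x_1$, a tent of width $k$ gives the bound $C/k$. By induction, all $p$ values are attained with probability at most
$$\frac Ck\prod_{i=2}^pC\sqrt k\,\rho_i^{-3/2}.$$
Since $d\ge3$,
$$\sum_{x_i}\sqrt k\,\rho_i^{-3/2}\le C(i-1)\sqrt k\sum_{\rho=1}^k\rho^{d-7/2}\le C(i-1)k^{d-2}.$$
Take the prescribed values from the independent copy, sum over $x_p,\dots,x_1$, and divide by $p!$. ∎

### A.6 Proof of Theorem 5.3

**Lemma A.4.** Let $z$ be a random table with $\max_s|z_s|\le1/(2\Gamma)$. Suppose that, with probability at least $1-\varepsilon/2$, some upper set $U$ satisfies
$$z(\mathcal C)+(\Gamma-1)z(U)\le-g\sqrt K.\tag{12}$$
In the constant world of Theorem 5.3 with $\delta\le\min\{g\,\mathrm{SE},1/2\}$, every valid rule certifies with probability at most
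$$\alpha+\frac\varepsilon2+\frac12\big(\mathbb Ee^{\gamma\langle z,z'\rangle}-1\big)^{1/2}.$$
Here $z'$ is an independent copy of $z$, $\langle z,z'\rangle=\sum_sz_sz_s'$, and $\gamma=\overline q/\{(\underline q/2)(1-\underline q/2)\}\le4\Gamma$.

*Proof.* Keep the degraded control rates, and change the degraded treated rates to $\underline q/2+\sqrt{\overline q/n}\,z_s$. Since $\sqrt{\overline q/n}\le\overline q$, all degraded rates stay in $[0,\underline q]$. They are therefore compatible with every admissible retention function. Take retention $\underline q$ on $U$ and $\overline q$ elsewhere. The resulting world has
$$\Delta\le\delta+\mathrm{SE}\,K^{-1/2}\{z(\mathcal C)+(\Gamma-1)z(U)\},$$
which is nonpositive under (12). So a valid rule certifies under the mixture over $z$ with probability at most $\alpha+\varepsilon/2$.

For the row-level degraded outcomes, the likelihood ratio of this mixture to the constant world has second moment
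$$\mathbb E\prod_s(1+\gamma z_sz'_s/n)^n\le\mathbb Ee^{\gamma\langle z,z'\rangle}.$$
Now apply $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The noisy report is a randomized function of these outcomes, so the bound covers it too. ∎

In each case below, we take a small parameter $c>0$ and construct $z$ with
$$g\ge c\Psi/C,\qquad \mathbb Ee^{\gamma\langle z,z'\rangle}\le e^{Cc^2},$$
where $C$ depends only on $d,\Gamma,\varepsilon$. For small $c$, the amplitude condition holds. So does $\delta\le1/2$, because $\mathrm{SE}\,\Psi\le1$. Lemma A.4 then proves the theorem.

**One ordered feature.** Let $M_0$ be a large constant. If $M\le M_0$, take $z\equiv-cK^{-1/2}$ and $U=\emptyset$. Then $g=c$ and $\langle z,z'\rangle=c^2$.

If $M>M_0$, let $z=\pm\lambda$ be constant on each stratum, with independent fair signs and $\lambda=cM^{-1/4}k^{-1/2}$. Let $U$ be the union of the negative strata. By Chebyshev's inequality, the left side of (12) is at most $-(\Gamma-1)\lambda K/4$ with probability at least $1-\varepsilon/2$. This gives $g\asymp cM^{1/4}$. The second moment is $\cosh(\gamma k\lambda^2)^M\le e^{Cc^4}$.

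**Three or more ordered features.** In each stratum, draw an independent antichain from Lemma A.3. Place independent fair signs $\pm\lambda$ on its points, where $\lambda=c(Mk^{d-2})^{-1/4}$, and set $z=0$ elsewhere.

The upper set generated by the negative points contains no positive point. By Chebyshev's inequality, (12) holds with probability $1-o(1)$ for some
$$g\asymp\lambda Mk^{d-1}/\sqrt K=c\Psi .$$
By Lemma A.3 and the binomial theorem, each stratum contributes to the second moment the factor
$$\mathbb E\cosh(\gamma\lambda^2)^{|A\cap A'|}\le\sum_{p\ge0}(C\lambda^4k^{d-2})^p\le1+\frac{Cc^4}M .$$

**Two ordered features.** We use the discrete Hilbert kernel $\psi(y)=1/(y+\frac12)$ on $\mathbb Z$. Its squared norm is $\pi^2$. Its distinct integer shifts are orthogonal, by partial fractions and telescoping. Draw $f$ from Proposition 5.4, put $y_x=\lfloor f(x)\rfloor$, and define a table on one stratum by
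$$\zeta_{(k+1-x,\,y)}=-\psi(y-y_x),\qquad x,y\in[k].$$

*Hidden harm.* Let $\Sigma_x(v)=\sum_{y=v}^k\psi(y-y_x)$. In $\Sigma_x(1)$, the terms with $-k/16\le y-y_x<k/16$ cancel in pairs. Each remaining term is at most $16/k$ in absolute value, so $|\Sigma_x(1)|\le16$.

The function $\Sigma_x$ increases up to $v=y_x$ and is positive from there on. Hence $\Sigma_x(v)\ge-16$ for all $v$. Also $\Sigma_x(y_x)\ge\ln(k/8)$, since $y_x\le7k/8$.

The set
$$V=\Big\{(k+1-x,y):\ y\ge\big\lfloor\max_{x'\le x}f(x')\big\rfloor\Big\}$$
is an upper set, and its boundary passes through $y_x$ at every record. For large $k$, it follows that
$$|\zeta([k]^2)|\le16k,\qquad \zeta(V)\le-\frac k9\ln\frac k8+16k\le-\frac{kL}{20}.\tag{13}$$

*Overlap.* Let $W=\langle\zeta,\zeta'\rangle$ for independent copies. Restricting a column from $\mathbb Z$ to $[k]$ removes squared norm $O(1/k)$. Orthogonality of the shifts therefore gives $|W|\le\pi^2\mathcal I+C$. In particular, $\mathbb E|W|\le C$.

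Let $\varphi(x)=e^x-1-x$. For $u\ge0$ below a small multiple of $1/L$, Proposition 5.4 gives
$$\mathbb E\varphi(u\mathcal I)=\varphi(u)\,\mathbb E\mathcal I+\sum_{p\ge2}(e^u-1)^p\,\mathbb E\binom{\mathcal I}p\le CLu^2 .$$
By convexity of $\varphi$, in a range of the same order,
$$\mathbb E\varphi(u|W|)\le CLu^2.\tag{14}$$

*Combining strata.* In stratum $i$, set $z=\lambda\omega_i\zeta_i$, with independent copies $\zeta_i$ and
$$\lambda=c\,(L\max\{L,M\})^{-1/4}.$$
If $M\le L$, take every $\omega_i=1$. If $M>L$, take independent fair signs. In both cases, at least $M/3$ of the signs are positive with probability $1-O(1/L)$.

Let $U$ equal $V_i$ in the strata with positive sign and be empty in the others. By (13), condition (12) holds for large $k$ with
$$g\asymp\lambda L\sqrt M=c\Psi .$$

Finally, put $u=\gamma\lambda^2\le4\Gamma c^2/L$. By (14) and $e^x\le1+x+\varphi(|x|)$, each stratum contributes to the second moment at most
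$$1+Cu\,(\mathbb E\omega_i)^2+CLu^2 .$$
For $M\le L$, this is at most $1+Cc^2/L$. For $M>L$, the linear term vanishes and it is at most $1+Cc^4/M$. In either case the product over strata is at most $e^{Cc^2}$. ∎
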